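# Temporal logics with predicate abstraction: a decidability criterion for one variable and finite time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding flexible constants, equality and predicate abstraction to a propositional temporal logic gives a quantifier-free language for pebbles that move over an infinite domain. We determine which logics remain decidable under this extension, for finite time, one variable, and no predicates except equality and propositional letters. Besides "next" and "previous", the logic may have any finite set of regular (MSO-definable) connectives. We describe six classes of connectives. The extension is decidable if and only if, for each residue of the length of time modulo a computable period, its connectives all fall into one class. Otherwise it is not recursively axiomatizable, even with one flexible constant. The criterion is effective, and each of the six classes is maximal.

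## 1 Introduction

This paper studies the logics obtained from a propositional temporal logic by adding flexible constants, equality and predicate abstraction. The construction is due to Fitting [6]. Lisitsa and Potapov [9] applied it to linear temporal logic and read the constants as pebbles moving over a domain of resources. They proved that the resulting logic $LTL_{\lambda=}$ is not recursively axiomatizable, and asked for decidable fragments.

Later work calls abstraction the *freeze quantifier* [4]. Demri and Lazić [3] proved that the future-time logic with one variable is decidable over finite time. They also proved that a second variable, the operator $\blacklozenge$, or infinite time destroys decidability; see also [5]. Other decidable logics, based on Petri nets, restrict how temporal operators are used under an abstraction [1, 3, 8].

Each of these results concerns particular connectives. We treat the propositional logic as a parameter and ask **for which propositional temporal logics the extension is decidable**. We work with one variable and finite time, with equality and propositional letters, and with "next" and "previous" always present. In this setting we give a complete answer for all finite sets of regular connectives. There are six maximal classes.

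| Class | Typical connectives | Decision method |
|---|---|---|
| forward | $\Diamond$, Until | Dickson's lemma |
| backward | $\blacklozenge$, Since | time reversal |
| myopic | arbitrary tests at the ends of time | boundedly many elements suffice |
| reversible | parity of the past and of the future | Petri net reachability |
| tame | first time, last time, always | Petri net reachability |
| repetitive | global tests unaffected by repetition | boundedly many elements suffice |

A connective may behave differently on models of, say, even and odd length, so the criterion is applied to each residue of the length separately. If it fails, the logic simulates Minsky machines (Theorem 1). One consequence is that adding *any* regular connective that is not forward to the logic of Demri and Lazić makes it undecidable.

For "next" and Until the forward case is the theorem of [3], and our proof of that case recasts their argument. Keeping elements as tokens in counters comes from [1]. Describing a model by one word for each element comes from the class automata of Bojańczyk and Lasota [2], for which Wu [15] found a decidable restriction. The closest classification we know is by Guha, Manuel and Rishal [7]. They show that existential monadic two-variable logic on data words, with guarded regular predicates recognised by a fixed monoid, is decidable exactly when the monoid is idempotent and has linearly ordered ideals. Their decidable family is not closed under products. Connectives, in contrast, can be freely combined and nested, and the resulting criterion is different.

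Section 2 defines the logics. Section 3 introduces the six classes and proves that they are closed under nesting. Section 4 gives the decision procedures. Section 5 models Minsky machines in all remaining cases and derives the main theorem, and Section 6 lists what is left open.

## 2 Syntax and Semantics

For a finite alphabet $A$, let $\hat A$ be a disjoint copy consisting of *marked* letters. Let $F:A^*\to B^*$ preserve length. If a word $w$ over $A\cup\hat A$ has exactly one mark, $F[w]$ is the letter that $F$ outputs at the marked position when the mark is erased. For other words, $F[w]=\bot$.

**Definition 1.** The map $F$ is a *connective* if $\{w\mid F[w]=b\}$ is regular for every $b\in B$.

Letters are coded by bit vectors. A connective thus turns the sequences of truth values of $\varphi_1,\dots,\varphi_k$ into those of formulas $F_j(\varphi_1,\dots,\varphi_k)$. The operators $\Diamond$, $\blacklozenge$, Until and Since are connectives, as are the finite-word versions of Wolper's operators [14]. We identify a finite set of connectives with the single connective that applies them to separate argument places.

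**Definition 2.** The formulas of $TL_{\lambda=}(F)$ are given by
$$\varphi::=P\mid x=c\mid\neg\varphi\mid\varphi\wedge\varphi\mid\bigcirc\varphi\mid\odot\varphi\mid F_j(\varphi,\dots,\varphi)\mid\langle\lambda x.\varphi\rangle(c),$$
where $P$ is a propositional letter, $c$ is a flexible constant and $x$ is the only variable.

In the notation of [9], the atom $x=c$ is $\langle\lambda y.x=y\rangle(c)$.

**Definition 3.** A *model* is a finite non-empty sequence of *steps*. A step gives each letter a truth value and each constant a designation in a fixed infinite domain. Formulas are evaluated at a moment $i$ under a value $d$ of $x$.

- The atom $x=c$ holds if $c$ designates $d$ at $i$.
- $\bigcirc$ and $\odot$ refer to the next and previous moment, and are false if that moment does not exist.
- $F$ is applied to the truth values of its arguments under the same $d$.
- $\langle\lambda x.\varphi\rangle(c)$ holds if $\varphi$ holds at $i$ when $x$ takes the designation of $c$ at $i$.

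Satisfiability and validity of sentences refer to the first moment. An element is *visited* at $i$ if some constant designates it at $i$.

We end the section with some notation. Put $u\equiv_F v$ if $F[\alpha u\beta]=F[\alpha v\beta]$ for all $\alpha,\beta$ over $A\cup\hat A$. This congruence has finite index. We write $\omega$ for an even positive number such that every $u^\omega$ is idempotent.

A *period* of $F$ is a number $m\ge1$ such that words of length $m$ and words of length $2m$ represent the same classes, both over $A$ and over $A\cup\hat A$. A period can be computed, and its multiples are periods. A *block* is a word whose length is a positive multiple of $m$.

The classes of blocks, whether over $A$ or over $A\cup\hat A$, form a semigroup $S$ with $S=S^2$. Hence every block is equivalent to $\ell er$ for words $\ell,e,r$ of length $m$ with $e$ idempotent. See [12] for this and the other standard facts on finite semigroups used below.

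For $0\le\rho<m$, the connective $F^\rho$ acts as $F$ on words of length $\rho$ modulo $m$ and outputs a constant letter on other words. It also has period $m$. Finally, $F(\alpha|u|\beta)$ is the part of $F(\alpha u\beta)$ at the positions of $u$. It depends only on $u$ and the classes of $\alpha$ and $\beta$.

## 3 Classes of connectives

Below, $e$ and $f$ are unmarked idempotent blocks, and $f\le e$ means $ef\equiv fe\equiv f$. The words $\alpha,\beta$ are unmarked unless they carry a hat.

**Definition 4.** A connective $F$ with period $m$ is

1. *forward* if $F[\alpha e\hat\beta]$ depends on $\alpha$ only through $|\alpha|\bmod m$;
2. *backward* if $F[\hat\alpha e\beta]$ depends on $\beta$ only through $|\beta|\bmod m$;
3. *myopic* if, for each marked block $\hat\gamma$, the letter $F[\alpha e\hat\gamma e\beta]$ depends on $\alpha,\beta$ only through their lengths modulo $m$;
4. *reversible* if $f\le e$ implies $f\equiv e$;
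5. *tame* if it satisfies both of the following:
   - (T1) $fpeqf\equiv fpfqf$ whenever $f\le e$ and $p,q$ are blocks over $A\cup\hat A$;
   - (T2) $e\hat eepe\equiv epe\hat ee$ whenever $p$ is an unmarked block and $\hat e$ is $e$ with one mark;
6. *repetitive* if $g^j\hat gg^{\omega-j}\equiv\hat g$ for $0\le j\le\omega$, whenever $g=epe$ and $\hat g=e\hat pe$, with $p$ an unmarked block and $\hat p$ obtained from it by marking at most one letter.

We may replace $e$ and $f$ by powers, and *pad* a word standing next to $e$ with copies of a word of length $m$ equivalent to $e$. It follows that the definition does not depend on the choice of $m$. Nor does it depend on $\omega$.

Each condition involves only the classes of marked words, the classes of their unmarked versions, and lengths modulo $m$. These range over computable finite sets, so membership in each class is decidable.

Equivalently, $F$ is forward if for some $r$ its output at $i$ depends only on $i$ and the input from position $i-r$ on. One direction uses the factorisation $\ell er$, and the other uses a high power of $e$.

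### 3.1 Examples

Each of the following lies in exactly one class, and this remains true on every residue of lengths.

1. $\Diamond$ is forward.
2. $\blacklozenge$ is backward.
3. The following connective is myopic. It holds only at the first and last moments, and holds there if $\varphi_1,\varphi_2,\varphi_3$ occur in this order at three distinct moments.
4. The pair "$\varphi$ held an odd number of times before now" and "$\varphi$ holds an odd number of times after now" is reversible.
5. The pair $First(\varphi)=\varphi\wedge\neg\odot\blacklozenge\varphi$ and $Last(\varphi)=\varphi\wedge\neg\bigcirc\Diamond\varphi$ is tame.
6. The following connective, which has the same value at all moments, is repetitive: "there is a last $\varphi_1$-moment before the first $\varphi_3$-moment, and it satisfies $\varphi_2$".

Memberships follow directly from the definition. For the non-memberships take $e$ to be a block in which all arguments are false; it can be padded to reach any residue. Examples 1, 2 and 4 violate (T2). Example 3 violates (T1) with $f,p,q$ containing $\varphi_2,\varphi_1,\varphi_3$ respectively. Example 6 violates it with $f,p,q$ containing $\varphi_1\wedge\neg\varphi_2$, $\varphi_1\wedge\varphi_2$ and $\varphi_3$. The remaining checks are immediate.

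The connective $Always$ ("at all moments") is also tame. So the tame class expresses that every visited host is visited exactly twice, first for a request and then for a reply:
$$Always\big(Req\leftrightarrow\langle\lambda x.First(x=c)\rangle(c)\big)\wedge Always\big(\neg Req\leftrightarrow\langle\lambda x.Last(x=c)\rangle(c)\big).$$

### 3.2 Nesting of connectives

A connective is *local* if its output at a position is determined by a window of fixed radius, which also sees the ends of the word. A *length test* outputs everywhere whether the length has a given residue.

**Proposition 1.** *Each class contains the local connectives and the length tests, and is closed under pairing and composition.*

**Proof.** For local connectives, replace $e$ by a high power. Length tests do not distinguish blocks. The congruence of a pair is the intersection of the two congruences. Composition of forward or backward connectives is covered by the remark before Section 3.1.

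For the other classes let $H=G\circ F$, with a common period. For unmarked words put $u\cong v$ if $u\equiv_Fv$ and $F(\alpha|u|\beta)\equiv_GF(\alpha|v|\beta)$ for all $\alpha,\beta$. This congruence has finite index and refines $\equiv_H$.

Replacing $e$ by a power, and then $f$ by a power of $efe$, we may assume that idempotence and $f\le e$ hold modulo $\cong$. Then every word $e'=F(\alpha e|e|e\beta)$ is $G$-idempotent, because $F(\alpha e|ee|e\beta)=e'e'$.

*Myopic.* In $F(\alpha e^3\gamma e^3\beta)$, the part over $e^2\gamma e^2$ depends only on the residues of $|\alpha|$ and $|\beta|$. It begins and ends with the same $G$-idempotent $e'$, by myopia of $F$. Now apply myopia of $G$.

*Reversible.* We have $e\equiv_Ff$. For $g\in\{e,f\}$ put $g'=F(\alpha e|g|e\beta)$. Then $F(\alpha e|g_1g_2|e\beta)=g_1'g_2'$, so $e',f'$ are $G$-idempotents with $f'\le e'$. Hence $e'\equiv_Gf'$, and $eee\equiv_Hefe$.

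*Tame.* By (T2) for $F$, the word $F(\alpha e^5pe^5\beta)$ has the form $\alpha'e'^3p'e'^3\beta'$, where $p'$ lies over $epe$. So (T2) for $G$ gives (T2) for $H$.

For (T1) consider $W_g=\alpha f^3pe\,g\,eqf^3\beta$ with $g\in\{e,f\}$. By (T1) for $F$, the words $F(W_e)$ and $F(W_f)$ agree outside the middle $g$. Let $g'=F(\alpha fpe|g|eqf\beta)$.

By (T1) again, $F(\alpha fpe|g_1g_2|eqf\beta)=g_1'g_2'$. Thus $e',f'$ are $G$-idempotents with $f'\le e'$. Two more uses of (T1) give $f'=F(\alpha fpf|f|fqf\beta)$. By (T2) for the idempotent $f$, this is also the output over the middle of each $f^3$. Therefore
$$F(W_g)=\alpha'f'p'\,g'\,q'f'\beta',$$
where $\alpha',p',q',\beta'$ cover $\alpha,p,q,\beta$. Apply (T1) for $G$.

*Repetitive.* Let $v=e^2pe^2$. Definition 4(6), applied to $eve$, gives
$$F(\alpha eve\beta)=\alpha'v'\beta'\quad\Longrightarrow\quad F(\alpha ev^{\omega+1}e\beta)=\alpha'v'^{\,\omega+1}\beta',\tag{1}$$
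where $v'$ lies over $v$. In the longer input, the last $e$ of the first $v$ and the first $e$ of the second have equivalent contexts. So $v'=e'p'e'$ for a single $G$-idempotent $e'$, with $p'$ covering $p$. Apply Definition 4(6) for $G$. □

## 4 Decision procedures for pebble systems

### 4.1 Views

The *view* $w_d$ of an element $d$ records, at each moment, the true letters and the set of constants that designate $d$. The *background* is the view of an element that is never visited.

Let $H$ be a connective from views to $\{0,1\}^*$ that outputs $1$ at every position that is not a visit. A model is *good* for $H$ if $H(w_d)\in1^*$ for all $d$.

**Lemma 1.** *Suppose that $F^\rho$ lies in one of the six classes. From a sentence $\varphi$ one can compute such an $H$ in the same class, so that $\varphi$ has a model of length $\rho$ modulo $m$ if and only if $H$ has a good model.*

**Proof.** We may assume that $\varphi$ is an abstraction. Take a new letter $P_\chi$ for each subformula $\chi=\langle\lambda x.\psi\rangle(c)$. Obtain $\psi^\flat$ from $\psi$ by replacing its maximal abstractions by their letters, and $F$ by $F^\rho$.

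Let $H$ compute the conjunction of the formulas $x=c\to(P_\chi\leftrightarrow\psi^\flat)$. At a visit at the first moment, let it also require $P_\varphi$ and the length test. By induction on $\chi$, in a good model each $P_\chi$ has the truth values of $\chi$. Conversely, these truth values make a model of $\varphi$ of the right length good. Proposition 1 gives the class of $H$. □

It remains to decide whether $H$ has a good model. From now on $m$ is a period of $H$. Cut a model into *segments* of $m$ steps and a shorter *remainder*. Models with fewer than two segments can be checked directly. Let $b$ be $m$ times the number of constants, so that a segment visits at most $b$ elements.

An *excursion* of $d$ is a maximal sequence of consecutive segments that visit $d$. We use two observations.

**(A)** It is decidable whether there is a good model visiting at most a given number of elements. Indeed, up to renaming these models form a regular language.

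**(B)** Any family of excursions can be handed to $2b$ elements so that overlapping or adjacent excursions go to different elements. To do so, assign them greedily in the order of their starting points.

We also use the category of idempotents of a finite semigroup $S=S^2$, a standard device (see [13]). Its objects are the idempotents, and the arrows from $e$ to $e'$ are the elements of $eSe'$. An arrow $u$ is a *factor* of $v$ if $v=\mu u\nu$ for some arrows $\mu,\nu$.

Fix a factorisation $s=\ell(s)\epsilon(s)r(s)$ of each $s\in S$, with $\epsilon(s)$ idempotent. The *path* of a sequence $s_1,\dots,s_n$ consists of the arrows
$$\epsilon(s_i)\,r(s_i)\,\ell(s_{i+1})\,\epsilon(s_{i+1}).$$
Its *value* is their product. Together with $s_1$ and $s_n$, the value determines $s_1\cdots s_n$. The path of a view is the path of the classes of its segments.

### 4.2 Forward, backward and myopic connectives

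**Proposition 2.** *The existence of a good model is decidable for forward, backward and myopic $H$.*

**Proof.** Let $H$ be forward. Let $O_i(d)$ be the set of classes of words obtained from the first $i$ letters of $w_d$ by marking one visit. The *configuration* after $i\ge m$ steps has three components:

- the residue of $i$ modulo $m$;
- the last $m$ steps up to renaming, with each element $d$ in them labelled by $O_i(d)$;
- the vector that counts, for each set $O$, the other elements visited so far with $O_i(d)=O$.

Suppose that in a good model the configurations at $i<j$ agree in the first two components, and the vector at $i$ is at most the vector at $j$. Then some injection, from the elements visited before $i$ to those visited before $j$, preserves the sets $O$ and matches the last $m$ steps. Rename the first $i$ steps by this injection and append the steps from $j$ on.

A visit in the first part is accepted, since its marked prefix is equivalent to an old marked prefix followed by the same suffix. A visit in the second part is accepted because $H$ is forward and the $m$ letters before the cut are unchanged. So a shortest good model contains no such pair $i<j$.

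Up to renaming, the sequences of steps without such a pair form a finitely branching tree. By Dickson's lemma it has no infinite branch. It is therefore finite and can be searched. The backward case follows by reversing time.

Let $H$ be myopic. Call a segment *critical* if it is the first or last one with its background class. Call an element *special* if it is visited in a critical segment, in a segment next to one, or in the remainder. The number of special elements has a computable bound. Use (B) to hand the excursions of all other elements to $2b$ new elements.

Consider such an excursion, lying strictly between segments $i$ and $j$. The old and new views agree on segments $i,\dots,j$ and on the critical segments. The background class of segment $i$ recurs in a critical segment after $j$. Factor this class as $\ell er$ in both places. Myopia then lets us replace the prefix before $i$ by the new prefix without changing the outputs on the excursion.

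Likewise, the class of segment $j$ occurs in a critical segment before $i$, so we can replace the suffix after $j$. The new model is thus good, and (A) applies. □

### 4.3 Reversible and tame connectives

Both classes satisfy (T1), which is all that we use here. Let $S$ consist of the classes of blocks over $A\cup\hat A$. An idempotent represented by a marked word is the zero of $S$. Hence (T1) gives $fpfqf=fpqf$ for all loops $p,q,f$ at one object with $f$ idempotent. Consequently:
$$\text{if an idempotent loop } f\text{ is a factor of both }\alpha\text{ and }\beta,\text{ then }\alpha f\beta=\alpha\beta,\tag{2}$$
whenever $\alpha f\beta$ is defined.

Choose $N$ so that every colouring of the pairs of $N+1$ points by arrows has a monochromatic triangle. A set $C$ of arrows is *cyclic* if each of its members lies on a cycle of arrows from $C$. A sequence of arrows is *$C$-rich* if it can be cut into $N$ consecutive pieces, each containing every arrow of $C$.

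For parallel arrows put $s\sim_Ct$ if $\alpha s\beta=\alpha t\beta$ for all $C$-rich paths $\alpha,\beta$ that compose with them. This is a congruence.

**Lemma 2.** *If $C$ is cyclic, every arrow of $C$ is invertible modulo $\sim_C$.*

**Proof.** Let $z$ be the value of a cycle in $C$. We first show that $z^\omega$ is a factor of the value of every $C$-rich path.

By the choice of $N$, such a path has a subpath that contains all of $C$ and has an idempotent value $f$. Put $s\approx t$ if $\alpha s\beta=\alpha t\beta$ whenever $f$ is a factor of both $\alpha$ and $\beta$. This is a congruence. By (2), every idempotent factor of $f$ is congruent to an identity.

For $a\in C$ write $f=\mu a\nu$. Both $a\nu f\mu$ and $\nu f\mu a$ are idempotent factors of $f$, so $a$ is invertible modulo $\approx$. Hence $z^\omega\approx1$. Split $f=\mu'\nu'$ at the base object of $z$. Then
$$f=f\mu'\nu'f=f\mu'z^\omega\nu'f,$$
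as required.

Now (2) gives $z^\omega\sim_C1$ for every cycle in $C$. If $ar$ is such a cycle, so is $ra$. Thus $r(ar)^{\omega-1}$ is an inverse of $a$. □

**Lemma 3.** *Every path can be written as $u_0a_1u_1\cdots a_tu_t$, with arrows $a_j$ and with $t$ below a computable bound, so that the following holds. For each $j$ there is a cyclic set $C_j$ containing the arrows of $u_j$, such that both $a_1,\dots,a_j$ and $a_{j+1},\dots,a_t$ are $C_j$-rich.*

**Proof.** Use induction on the size of the set $C$ of arrows in the path. In any such decomposition, every arrow of the path occurs among the $a_j$. A shortest prefix containing all of $C$ is a path on fewer arrows followed by one arrow, and dually for suffixes.

Suppose that the path can be cut into $2N$ pieces containing all of $C$. Then $C$ is cyclic. Remove $N$ successive shortest prefixes and $N$ successive shortest suffixes, and decompose them by induction. Let the rest be one $u_j$, with $C_j=C$.

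Otherwise, removing fewer than $2N$ shortest prefixes leaves a path on fewer arrows. Decompose all these parts by induction. □

Call the list of the $a_j$ and $C_j$ a *skeleton*. The value of *any* path $v_0a_1v_1\cdots a_tv_t$ is determined by the $\sim_{C_j}$-classes of the $v_j$. Indeed, the $v_j$ can be replaced one at a time, and their contexts always stay $C_j$-rich.

**Proposition 3.** *The existence of a good model is decidable for reversible and for tame $H$.*

**Proof.** We reduce the problem to reachability in vector addition systems with states, that is, counter machines without zero tests. Reachability for these is decidable [10].

The system guesses one of the finitely many skeletons. It then guesses a model segment by segment, checking that the background path has this skeleton. An element is *special* if it is visited in the first segment, the last segment, the remainder, or a segment at either end of an $a_j$. There are boundedly many special elements, and the finite control checks their views.

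For any other element $d$, consider the path of $w_d$ and the paths obtained by marking one visit. They all contain $a_1,\dots,a_t$ at the same places as the background path. The *summary* of an initial part of such a path is the tuple of classes of the $v_j$ read so far, including the unfinished one.

The *state* of $d$ consists of the summary of its unmarked path and the set of summaries of its paths with one visit so far marked. There are finitely many states. The final state, together with the background of the end segments and of the remainder, determines whether $H(w_d)\in1^*$.

If $d$ is visited in neither the current nor the next segment, all its summaries are extended by the background arrow. This operation is injective, by Lemma 2 for an arrow of $C_j$ and trivially for an $a_j$. So the states of all such elements change by one injective map, which we extend to a permutation of the states.

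The counters record how many elements are in each state, among the non-special elements that were visited earlier but not in the current segment. The control stores:

- a bijection between states and counters;
- the common state of the elements not yet visited;
- the states of the elements of the current segment, with the class of that segment attached to each summary.

Each element of the next segment is special, belongs to the current segment, is new, or is taken from a counter by a decrement. The control updates these elements and those of the current segment individually. It updates all others by composing its bijection with the permutation, leaving the counters untouched. It then increments the counters for the non-special elements that have just been left.

At the end, the system may decrement only the counters of accepting states. A good model exists if and only if the system can finish with all counters zero. □

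### 4.4 Repetitive connectives

Here we bound the number of elements. Let $S$ be the semigroup of classes of blocks for the syntactic congruence of the language $\{u\mid H(u)\in1^*\}$. Enlarge $m$ and $\omega$ to suit this congruence as well. By (1), every loop in the category of $S$ satisfies $g^{\omega+1}=g$.

We use two standard facts [12].

- In a finite monoid satisfying this identity, the $\mathcal J$-classes are subsemigroups and the $\mathcal H$-classes are groups.
- In a finite category, if $y=\pi\pi'$ and $y$ is a factor of $\pi$, then $\pi=y\xi$ for some $\xi$. The dual statement also holds.

**Lemma 4.** *The factors of a loop $y$ are closed under composition.*

**Proof.** The loops $y$ and $f=y^\omega$ have the same factors. Let $f=\mu a\nu=\mu'a'\nu'$, with $aa'$ defined. The loops $\nu f\mu a$ and $a'\nu'f\mu'$ have the same base object. Each is a factor of $f$ and has $f$ as a factor. They therefore lie in one $\mathcal J$-class of the monoid of loops at that object, and so does their product. Thus the product, and with it $aa'$, is a factor of $f$. □

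A *stretch* $W$ is a non-empty sequence of segments, and $W(d)$ is the value of the path of $d$ along it. We compose stretches by identifying the last segment of one with the first segment of the next. A *slot* of a segment is a pair consisting of a moment and a constant.

**Lemma 5.** *Let the segments of a stretch be coloured from a fixed finite set, so that segments of equal colour are equal up to renaming. The stretch is a composition of a computably bounded number of pieces with the following properties.*

1. *Each piece either has at most two segments, or has end segments of the same colour that are exchanged by an involution $\sigma$ of the domain. This involution moves only elements that occur in exactly one of the two end segments.*
2. *No element is moved by the involutions of two pieces.*

**Proof.** We select disjoint intervals of segments and *name* elements as we go. The *type* of a segment is its colour, together with its named elements and their slots. Its *rank* is its number of unnamed elements. A *gap* is a maximal interval of segments not yet selected.

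Take a type of maximal rank among the unselected segments, and a gap in which it occurs. Let $i$ be its first occurrence there. Let $j$ be its last occurrence there whose unnamed elements are disjoint from those of $i$, or $j=i$ if there is none. Select $[i,j]$, let $\sigma$ exchange the unnamed elements slot by slot, and name them.

The type disappears from the two remaining parts of the gap, since its occurrences after $j$ lose rank. No gap acquires a new type of maximal rank. So with $g$ gaps and $\theta$ types, after at most $g2^\theta$ selections the maximal rank falls or no gap remains. As $\theta$ is bounded in terms of the number of named elements, the total number of selections is computably bounded. Join consecutive intervals by pieces of two segments. □

**Lemma 6.** *One can compute $L$ with the following property. Let $W$ be a stretch, and let $J$ be a set of at least $L$ elements that avoid its end segments and have the same value $W(d)$. Let $J_0\subseteq J$ have size $\omega$. Then there is a stretch $W'$ with the same end segments such that:*

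- *$W'$ visits no element of $J_0$;*
- *every element visited by $W'$ is visited by $W$ or lies in $J$;*
- *$W'(d)=W(d)$ for all $d\notin J_0$.*

**Proof.** Use induction on the number of factors of the common value. Let $L'\ge\omega$ work for values with fewer factors; at the base there are no such values. All numbers called large below are computable from $L'$, $b$ and $S$.

*Step 1: reduction to one piece.* Colour each segment by its form up to renaming and, for each slot, by the values of its element on the parts of $W$ up to and from this segment. Apply Lemma 5. By the pigeonhole principle there is a large $J'\subseteq J$ whose members avoid the ends of all pieces and have equal values on each piece.

We may permute $J$ throughout $W$, and permute $J'$ separately in each piece. It therefore suffices to remove *some* $\omega$ members of $J'$ from each piece. Pieces with at most two segments need no change.

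Let $Q$ be any other piece, with segments $0,\dots,n$ and involution $\sigma$. We shall preserve the value on $Q$ of each remaining element fixed by $\sigma$, and the value on $W$ of each element moved by $\sigma$. By Lemma 5(2), such replacements can be made in all pieces at once.

*Step 2: removal up to a group element.* The common value $y$ of $J'$ on $Q$ is a loop, and it is a factor of the common value on $W$. Call $d\in J'$ *left-poor at $i$* if $y$ is not a factor of $Q[0,i](d)$, and *left-rich* otherwise. Define *right-poor* and *right-rich* using $Q[i,n]$. Poor values have fewer factors than $y$. A left-rich value has the form $y\xi$, and a right-rich value has the form $\xi y$.

Fix a large $M$ and put $K=2M+4b$. Suppose first that $y$ is not a factor of the identity at its base object. Then all elements of $J'$ are left-poor at $0$ and right-poor at $n$.

Let $i$ be the last index at which at least $K$ elements are left-poor. Let $j$ be the first index at which at least $K$ are right-poor. If $j<i$, reset $i$ to $j$. Discard the at most $4b$ elements visited in segments $i,i+1,j-1,j$.

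Form $M$ disjoint *teams* in $J'$. Each has an element $u$ that is left-poor at $i$ and an element $v$ that is right-poor at $j$. We arrange one of two cases:

- $u=v$ in every team;
- in every team, $u$ is right-rich at $j$ and $v$ is left-rich at $i$.

If fewer than $M$ elements are poor on both sides, the second case is available. If $j\ge i+2$, give each team also $2b$ *helpers* that are left-rich at $i+1$ and right-rich at $j-1$. All but $2K$ members of $J'$ have these two properties.

If $y$ is a factor of the identity, all elements of $J'$ are rich everywhere. In that case take $i=0$, $j=n$ and $u=v$, with helpers as before.

To remove the element $u$ of a team, perform three operations.

1. Remove $u$ from $Q[0,i]$, and remove $v$ from $Q[j,n]$.
2. If $u\ne v$, rename $u$ to $v$ in the new right part.
3. In $Q[i,j]$, hand the excursions of $u$ and of the helpers to the helpers, using (B). If $j\le i+1$ there is nothing to hand over.

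Operation 1 will be carried out by induction, without changing other values. If $v\neq u$, its new value is $Q[0,j](v)\,Q[j,n](u)$. A helper $z$ gets the value $Q[0,i+1](z)\,\mu\,Q[j-1,n](z)$.

By (B), each arrow making up $\mu$ is an old arrow of a team member or a background arrow. A background arrow is also an arrow of some member of $J'$, since $|J'|>2b$. So by Lemma 4 each new value is a factor of $y$. It also has the form $y\xi y$. Hence it lies in the group $\mathcal H$-class of $y$.

Since $M$ is large, some $L'$ teams agree on $Q[0,i](u)$, on $Q[j,n](v)$ and on the list of new values. Perform the operations for $\omega$ of these teams. The induction hypothesis provides operation 1, which is vacuous when $y$ is a factor of the identity.

We obtain a stretch $R$, with the end segments of $Q$, from which $\omega$ elements are absent. The remaining elements have their old values, except for disjoint batches $Z_1,\dots,Z_t$ of size $\omega$. All members of $Z_k$ have one value $y_k$ in the group of $y$.

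*Step 3: correction.* Choose $d_0\in J'$ outside all teams. For $z$ in a batch, let $R_z$ be $R$ with $z$ and $d_0$ exchanged. Form a list that begins with $R$. Then, going through the batches in order, append for each $z$ first $\omega-1$ copies of $R$ and then $R_z$.

The list has odd length $1+t\omega^2$. Apply $\sigma$ to every second entry. The entries now compose to a stretch with the end segments of $Q$. Its values are as follows.

- A member of $Z_k$ has value $y_ky_k^{\omega-1}y=y$, since the rounds of the other elements contribute $y_k^\omega$.
- The element $d_0$ has value $y\prod_k(y^{\omega-1}y_k)^\omega=y$.
- Any other remaining element $d$ fixed by $\sigma$ has value $Q(d)^{1+t\omega^2}=Q(d)$, since $Q(d)$ is a loop.

Finally, let $d$ be a moved element of the first segment, and let $d'=\sigma d$. Write $W=W_0QW_1$, and put $s=Q(d)$ and $s'=Q(d')$. The end segments have the same colour, so
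$$W_0(d)=W_0(d')s',\qquad W_1(d')=sW_1(d).$$
Thus both elements have value $W_0(d')\,s's\,W_1(d)$ on $W$. Their new values on the piece are $(ss')^hs$ and $(s's)^hs'$, where $h=t\omega^2/2$ is a multiple of $\omega$. Both new values on $W$ equal $W_0(d')(s's)^{h+1}W_1(d)$, which is the old value. □

**Proposition 4.** *The existence of a good model is decidable for repetitive $H$.*

**Proof.** Suppose that a good model visits more than $3b+L\kappa$ elements, where $\kappa$ is the number of arrows. Then $L$ of them avoid the end segments and the remainder, and have the same value. Lemma 6 gives a good model with fewer elements. So (A) applies. □

## 5 Modelling Minsky machines in $TL_{\lambda=}(F)$

Suppose now that $G=F^\rho$ lies in none of the six classes. We extract one formula scheme from each failure. The main difficulty is that, initially, the logic need not contain any way of saying "always".

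### 5.1 Auxiliary formulas

Fix a witness for each failure. By taking powers as in Proposition 1, we may assume that idempotence and $f\le e$ hold also for $\equiv_F$. All witnessing words have length $\rho$ modulo $m$, since $G$ is constant on other lengths.

By powers and padding, we may further assume the following, for one multiple $N$ of $m$:

- all the blocks $e,f,p,q,\gamma$ in the witnesses have length $N$;
- alternative versions of a context $\alpha$ or $\beta$ have equal lengths;
- the lengths of the left and right contexts add up to $\rho$ modulo $N$.

Take *clock* letters $T_0,\dots,T_{N-1}$ and a sufficiently large constant $n_0$. A model is *well formed* if its length is at least $n_0$ and is $\rho$ modulo $N$, and each $T_j$ holds exactly at the moments congruent to $j$. On such models $F$ acts as $G$.

Using $\bigcirc$ and $\odot$, we can write formulas whose truth values *spell* a word $\alpha y_1\cdots y_l\beta$, with blocks $y_i$ of length $N$. Positions in $\alpha$ and $\beta$ are recognised by their distance from the ends. The position inside a block is read from the clock. Each of these words may be chosen from a finite list, according to the truth values of given formulas within bounded distance. We can then apply $F$ and read its output at any fixed offset. The formulas below may contain $x$ free.

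**Lemma 7.** *For each $\psi$ there is a formula $Fst(\psi)$ with the following property. In every model, if $Fst(\psi)$ holds at the last moment then $\psi$ holds at the first. In well-formed models the converse also holds. There is a symmetric formula $Lst(\psi)$.*

**Proof.** As $G$ is not forward, $G[\alpha_0e\hat\beta]\ne G[\alpha_1e\hat\beta]$ for some witness. Spell two words. The first is $\alpha_0e\cdots e\beta$. The second has $\alpha_1$ in place of $\alpha_0$ if $\psi$ holds at the first moment, and is otherwise the same.

Let $Fst(\psi)$ say that $F$ gives different outputs on them at the mark. If $\psi$ is initially false, the inputs are identical, whatever the clock does. Otherwise the outputs differ in every well-formed model. For $Lst$, use that $G$ is not backward. □

**Lemma 8.** *For each $\psi$ there is a formula $All(\psi)$ that holds at the first moment if and only if the model is well formed and $\psi$ holds at all moments.*

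**Proof.** As $G$ is not reversible, there are $f\le e$ and contexts $\alpha,\beta$, with one mark between them, such that $G[\alpha e\beta]\ne G[\alpha f\beta]$.

Call a moment *bad* if $\psi$ fails there or the clock is locally wrong. The clock is locally right if exactly one $T_j$ holds, it follows the previous clock value, and it has the required value if the moment is first or last.

Put $R=|\beta|+2N$, and take $n_0\ge|\alpha|+N+R$. Spell $\alpha ev\beta$ and $\alpha fv\beta$. Here the block of $v$ starting at $i$ is $f$ if one of the moments $i,\dots,i+R-1$ is bad, and is $e$ otherwise.

Let $All(\psi)$ say that the first $n_0$ moments exist and are not bad, and that the outputs on the two words differ at the mark. If the mark is in $\beta$, use $Lst$ to state this at the first moment.

If no moment is bad, $v$ is a power of $e$ and the outputs differ. Suppose instead that the first bad moment is $j\ge n_0$. Let $i$ be the least moment congruent to $|\alpha|$ modulo $N$ with $i+R>j$. Then $i\geq|\alpha|+N$ and $i+N\le j-|\beta|$. So the block at $i$ lies in $v$, and the clock is right up to its end.

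Hence $v$ begins with $e^lf$ for some $l\geq0$. Since $ee^lf\equiv_Ffe^lf$, the outputs agree, whatever follows and whatever the length of the model. □

In well-formed models we can now state, at the first moment, that a formula holds at some moment, at all moments, or at the last moment.

Fix a multiple $\delta$ of $N$, large compared with all the constants above and below. A well-formed model is *scheduled* if it has length $(s+1)\delta+\rho$ for some $s\ge1$, and a letter $Ev$ holds exactly at the *events* $\delta,2\delta,\dots,s\delta$. The block *at* an event is the block containing it. Below, models are scheduled and $\mu,\nu,\zeta$ are formulas that hold only at events.

**Lemma 9.** *There are formulas with the following properties.*

1. *If $Get(\mu,\psi)$ holds at an event, then $\psi$ holds at the first moment. The converse holds if this event is the only $\mu$-event.*
2. *Suppose that a $\mu$-event exists. Then $One(\mu)$ holds at the first moment if and only if that event is unique.*
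3. *Suppose that $\mu,\nu,\zeta$ are mutually exclusive and that there are unique $\mu$- and $\nu$-events. Then $Span(\mu,\nu,\zeta)$ holds at the first moment if and only if the $\mu$-event precedes the $\nu$-event and no $\zeta$-event lies between them.*

**Proof.** (1) As $G$ is not myopic, $G[\alpha_0e\hat\gamma e\beta_0]\ne G[\alpha_1e\hat\gamma e\beta_1]$ for some witness. Spell two words with $\gamma$ at the $\mu$-events and $e$ in the other blocks. The first has contexts $\alpha_0,\beta_0$. The second has contexts $\alpha_1,\beta_1$ if $\psi$ holds initially, and $\alpha_0,\beta_0$ otherwise. The right context is selected using $Fst(\psi)$. Let $Get(\mu,\psi)$ say that the outputs differ at the position of the mark within the current block.

(2) Take a witness $e,p,\alpha,\beta$ to the failure of repetitiveness, and put $g=epe$. For the input $\alpha g^k\beta$, let $\tau(k)$ consist of the output of $G$ on $\alpha$, its output on $\beta$, and the set of its outputs on the copies of $p$.

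The witness gives $\tau(1)\ne\tau(1+\omega)$, whereas $\tau(k)=\tau(k+\omega)$ for $k\ge3\omega$. Let $k_0$ be the largest number with $\tau(k_0)\ne\tau(k_0+\omega)$.

For fixed $a$, spell a word with contexts $\alpha g^a$ and $\beta$, with $p$ at the $\mu$-events and $e$ elsewhere. If there are $k$ such events, we can evaluate $\tau(a+k)$ at the first moment. Let $One(\mu)$ say that the results for $a=k_0-1$ and $a=k_0-1+\omega$ differ. This is true for $k=1$ and false for $k\ge2$.

(3) As $G$ is not tame, (T1) or (T2) fails.

If (T2) fails, $G[\alpha e\hat eepe\beta]\ne G[\alpha epe\hat ee\beta]$ for some witness. Spell a word with contexts $\alpha,\beta$, with $p$ at the $\mu$-event and $e$ elsewhere. At every other event, the output tells whether that event precedes or follows the $\mu$-event. Do the same for $\nu$. The required condition is now expressible using $All$.

If (T1) fails, $G[\alpha fpeqf\beta]\ne G[\alpha fpfqf\beta]$, with the mark in $\alpha$, $p$, $q$ or $\beta$. Spell two words with contexts $\alpha,\beta$ and the following blocks:

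- $f$ at the $\zeta$-events and immediately before $\beta$;
- $qf$ at the $\nu$-event;
- at the $\mu$-event, $fpe$ in the first word and $fpf$ in the second;
- $e$ elsewhere.

Let $Span$ say that the outputs at the mark differ. If the required condition holds, the two words are equivalent to the two witnesses. If it fails, then in both words the maximal sequence of blocks $e,f$ following $p$ contains $f$. This sequence is then equivalent to $f$ in both, and the outputs agree. □

### 5.2 Translation

A Minsky machine $\mathcal M$ has two counters, initially zero. An instruction increments a counter, or branches between decrementing a positive counter and finding it zero. Halting is undecidable [11], and we may assume that a halting machine first empties its counters. We represent a unit of a counter by two visits to one element, as in [2, 3].

Each event carries a letter naming an instruction, and exactly one of the letters $Inc_k$, $Dec_k$, $Zero_k$, where $k\in\{1,2\}$. These letters are false at other moments.

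Let $\chi_0$ state the local conditions which ensure that the model is scheduled, and that its events follow the control graph of $\mathcal M$ from the initial instruction to STOP. Using one constant $c$, put
$$\mu_k=Inc_k\wedge(x=c),\qquad\nu_k=Dec_k\wedge(x=c),$$
$$\Theta_k=\neg All(\neg\mu_k)\wedge\neg All(\neg\nu_k)\wedge One(\mu_k)\wedge One(\nu_k)\wedge Span(\mu_k,\nu_k,Zero_k).$$
Let $\chi^{\mathcal M}$ be $All$ applied to the conjunction of $\chi_0$ and, for $k=1,2$, the formulas

A. $Inc_k\to\langle\lambda x.Get(\mu_k,\Theta_k)\rangle(c)$,

B. $Dec_k\to\langle\lambda x.Get(\nu_k,\Theta_k)\rangle(c)$.

**Lemma 10.** *The machine $\mathcal M$ halts if and only if $\chi^{\mathcal M}$ is satisfiable.*

**Proof.** Suppose that $\mathcal M$ halts, and write its run on the events of a scheduled model. Match each decrement with the oldest unmatched increment of the same counter. No zero test of that counter lies between a matched pair. Give each pair its own element as the designation of $c$, and use one further element at all other moments. By Lemmas 8 and 9, $\chi^{\mathcal M}$ holds.

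Conversely, a model of $\chi^{\mathcal M}$ is scheduled, by Lemma 8. By A, B and Lemma 9(1), every element visited at an $Inc_k$- or $Dec_k$-event satisfies $\Theta_k$ at the first moment. So equality of designations matches the increments of counter $k$ bijectively with later decrements, and no $Zero_k$-event lies inside a pair.

The value of the counter at any time is therefore the number of open pairs. It is positive before each decrement and zero at each zero test. The events thus form a halting run. □

We can now state the main result.

**Theorem 1.** *Let $F$ be a finite set of regular connectives with period $m$. Consider the one-variable logic $TL_{\lambda=}(F)$ over finite time.*

1. *If each of $F^0,\dots,F^{m-1}$ is forward, backward, myopic, reversible, tame or repetitive, then the logic is decidable, with any number of flexible constants.*
2. *Otherwise its valid sentences are not recursively enumerable, even with one flexible constant.*

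*It is decidable from $F$ which case holds.*

**Proof.** Part 1 follows by applying Lemma 1 and Propositions 2–4 to each residue. In part 2, $\neg\chi^{\mathcal M}$ is valid exactly when $\mathcal M$ does not halt. Membership in the six classes is decidable by Section 3. □

The residues cannot be dispensed with. The connective that acts as $\Diamond$ on even lengths and as $\blacklozenge$ on odd lengths lies in no class, yet its logic is decidable.

**Corollary 1.** *Let $X$ be one of the six classes, and let $E$ be its example from Section 3.1. For every connective $F$, the logic $TL_{\lambda=}(E,F)$ is decidable if and only if $F\in X$. In particular, a set of connectives containing $\Diamond$ gives a decidable logic exactly when all its members are forward.*

**Proof.** If $F\in X$, use Proposition 1 and Theorem 1. Conversely, suppose that the logic is decidable. Each $(E,F)^\rho$ lies in some class, which also contains $E^\rho$ and $F^\rho$ by Proposition 1. That class must be $X$. Finally, $F$ is obtained from the $F^\rho$ and length tests by pairing and a local connective. □

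## 6 Conclusion

For one variable over finite time, with equality, propositional letters, "next" and "previous", we have classified the decidability of predicate abstraction over all finite sets of regular connectives. The future-time logic of Demri and Lazić lies in one of six maximal classes. Four of the others allow unbounded access to both past and future. Whenever the criterion fails, the logic is not recursively axiomatizable, just as Lisitsa and Potapov proved for $LTL_{\lambda=}$.

The classification does not cover infinite time, several variables, or further predicates of positive arity. Over infinite time it must be different, since forward connectives already give undecidability there [3]. We have also not determined the exact complexity of the decidable cases.
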